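# Estimation of Discrete-Choice Models with Large Choice Sets from Logarithmically Many Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many markets are needed to estimate the utility coefficients of a multinomial choice model with $d$ alternatives, when neither the joint distribution of the shocks nor that of the covariates is known. Under overlap and relevance conditions, a new *balanced projection* estimator has error of order $\sqrt{K\log d/n}$ from $n$ markets, even if only one purchase is observed in each. Here $K$ is the sum of the alternatives' best-case market shares; it is bounded in logit, nested logit and error-components models. For sampled purchases and large $d$ we prove a matching lower bound. When the covariates have conditional densities bounded above and below, no restriction on $K$ is needed, and $n/\log d\to\infty$ is necessary and sufficient for uniformly consistent estimation. By comparison, cyclic monotonicity inequalities can require a number of markets exponential in $d$.

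## 1. Introduction

Datasets with large choice sets usually contain far fewer markets than products. The application in Chiong and Shum (2016) has $d=3059$ products and $n=15$ markets. Their aim is to estimate the utility coefficients $\beta$ without restricting the joint distribution of the shocks. They show that, for a given dataset, random projection approximates the set estimator defined by cyclic monotonicity. This leaves open whether so few markets can determine $\beta$ at all, by any method. In this paper, we show that the number of markets need only grow faster than $\log d$.

There is reason to expect otherwise. The nuisance parameter is an unrestricted distribution on $\mathbb R^d$. Any product may be a close substitute for any other, and their covariates may move together in an unknown way. Indeed, we show that even in a logit model with independent covariates, cyclic monotonicity fails to exclude almost half of the parameter space until $n$ is exponential in $d$.

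Our approach works with individual agents rather than aggregate demand. Demand may be spread over all $d$ products, but a given agent typically switches among only a few. An agent who switches among $s$ products has, for statistical purposes, complexity of order $s\log d$. We can therefore control for all such agents at once, without learning which ones are present.

Specifically, we first use the covariates to choose a $b$-by-$d$ matrix for each market, where $b$ is the number of coefficients. We then project each market's shares with its matrix, average over markets, and normalize. The error is at most of order $\sqrt{K\log d/n}$, where $K$ is the average number of products an agent could be induced to buy (Theorem 1). Under two-sided bounds on the covariate densities, the same estimator is consistent whenever $n/\log d\to\infty$, however large $K$ is (Theorem 2). With sampled purchases and large $d$, neither the first rate nor the second threshold can be improved (Theorem 3).

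These results concern the information in the data. The estimator is expensive to compute, and we give evidence that this cannot be avoided in general (Proposition 2).

### 1.1. Related Literature

Estimation from a subset of the alternatives is valid under logit errors (McFadden, 1978) or a rank-order property implied by exchangeability (Fox, 2007). Monardo (2026) obtains a scalable nonparametric demand estimator from permutation invariance; unlike us, he allows endogenous prices. We impose no symmetry across products.

Arbitrary dependence among the shocks is allowed by Lee (1995), Ahn et al. (2018), Shi et al. (2018), Khan et al. (2021) and Pakes and Porter (2024). Their theory holds the number of alternatives fixed. We know of no earlier consistency result for this model, with an unknown covariate distribution, in which $d$ may exceed $n$. Our negative result on cyclic monotonicity parallels that of Crawford and Tian (2026) on revealed preference with many goods.

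Several ingredients are borrowed. Recovering index coefficients by weighting with the covariate density is due to Ruud (1986) and Stoker (1986). Replacing unknown weights with ones that minimize worst-case imbalance follows Donoho (1994), Athey et al. (2018) and Hirshberg and Wager (2021). The closest analogue of our rate is in Armstrong et al. (2020), for linear regression with an $\ell_1$ bound on the control coefficients. Our lower bound uses the second-moment method familiar from sparse regression (e.g. Cai and Guo, 2017), and Theorem 2 is in the spirit of the junta theorem of Friedgut (1998). Our contribution is to show that utility maximization itself supplies the structure these methods need, and that $K\log d$ measures its complexity.

Section 2 sets out the model. Section 3 presents the estimator and its convergence rates. Section 4 gives the lower bounds, Section 5 discusses computation, and Section 6 concludes. Proofs are in the appendices.

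## 2. Modeling Framework

An agent chooses among $d\ge2$ alternatives. Alternative $j$ yields utility $X_j\cdot\beta+\epsilon_j$, and ties go to the lowest label. The covariates $X_j$ lie in the closed unit ball of $\mathbb R^b$, where $b\ge2$ is fixed, and $\|\beta\|=1$. The vector $\epsilon$ is independent of $X=(X_1,\dots,X_d)$. Its distribution is otherwise arbitrary, so it absorbs product fixed effects. Write $u=X\beta$ for the vector of indices and $p(u)$ for the vector of choice probabilities.

We observe $(X^{(i)},\hat p^{(i)})$ for $i=1,\dots,n$. The $X^{(i)}$ are i.i.d. copies of $X$. Given them, the $\hat p^{(i)}$ are independent probability vectors with means $p(X^{(i)}\beta)$. This covers exact market shares, and also shares computed from $N\ge1$ independent agents per market. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $b$.

**Definition 1 (Effective size of the choice set).**
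$$K=\sum_{j=1}^d\ \sup_{u\in[-1,1]^d}p_j(u).$$

Let $S_0(\epsilon)$ be the set of alternatives that an agent with shocks $\epsilon$ chooses at some $u\in[-1,1]^d$. Then $j\in S_0(\epsilon)$ exactly when $j$ is chosen at the point where $u_j=1$ and all other indices equal $-1$. Hence
$$K=\mathbb E|S_0(\epsilon)|=\sum_jp_j(2e_j),\tag{1}$$
where $e_j$ is the $j$-th coordinate vector.

We always have $1\le K\le d$. If $\partial\log p_j/\partial u_j\le1/\sigma$ everywhere, then (1) gives $K\le e^{2/\sigma}$ for every $d$. This applies to nested logit with dissimilarity parameters in $[\sigma,1]$. It also applies when $\epsilon$ is an arbitrary random vector plus independent i.i.d. Gumbel noise of scale $\sigma$.

Nothing can be learned if no agent responds to the covariates. Let $t_j=\max_{k\ne j}(u_k+\epsilon_k)-\epsilon_j$, the index above which the agent buys $j$. Fix a radius $r\in(0,1/2]$.

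**Definition 2 (Share of marginal agents).** $\pi=\Pr(|t_j|\le r/4\text{ for some }j)$.

Let $U_r$ be the uniform distribution on the ball of radius $r$ about the origin in $\mathbb R^b$.

**Assumption 1 (Overlap).** There is $\lambda>0$ such that, for every $j$, almost surely, $\Pr(X_j\in\cdot\mid X_{-j})\ge\lambda U_r(\cdot)$.

Thus each product's covariates retain some variation given those of the others. The dependence across products is otherwise unrestricted. For Theorem 2 we use a stronger condition, which implies Assumption 1 with $\lambda=r^b/\Lambda$.

**Assumption 2 (Bounded densities).** For every $j$, the law of $X_j$ given $X_{-j}$ has a density with respect to $U_1$ that lies in $[1/\Lambda,\Lambda]$.

### 2.1. Cyclic Monotonicity Inequalities

The criterion of Chiong and Shum (2016) vanishes at $\gamma$ when
$$\sum_{l}\big(X^{(i_{l+1})}\gamma-X^{(i_l)}\gamma\big)\cdot\hat p^{(i_l)}\le0\quad\text{for every cycle of markets }(i_l).\tag{2}$$
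Their projected estimator approximates the set of such $\gamma$. In their simulations this set is wide, and it widens with $d$. The following result explains why.

**Proposition 1.** *Suppose the shocks are i.i.d. standard Gumbel, the $X_j$ are i.i.d. $U_1$, and shares are exact. Let $\alpha\in(0,1)$. With probability at least $1-2bn^2e^{-c\alpha^2d}$, every unit vector $\gamma$ with $\gamma\cdot\beta\ge\alpha$ satisfies (2). In this model $K\le e^2$, $\lambda=r^b$ and $\pi\ge cr$.*

## 3. Balanced Projection

If the distribution of $X$ were known, we could reweight each $X_j$ so that it is uniform on a ball given $X_{-j}$. By symmetry, the reweighted covariates of the chosen product would then have a mean proportional to $\beta$. But the weights are functions of $bd$ variables, and we have too few markets to estimate them. We instead look for weights that produce the same conclusion in the sample, for every possible agent and coefficient vector.

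A *type* is a pair $h=(S,\xi)$, where $S$ is a nonempty set of alternatives and $\xi\in\mathbb R^S$. At indices $u$, the type chooses $y_h(u)=\arg\max_{j\in S}(u_j+\xi_j)$, with the same tie rule as before. Set
$$t_{hj}(u)=\max_{k\in S\setminus\{j\}}(u_k+\xi_k)-\xi_j,\qquad I_h(u)=\mathbf 1\{|t_{hj}(u)|\le r/2\text{ for some }j\in S\},$$
where the maximum of an empty set is $-\infty$.

### 3.1. Balanced Projection Estimator

Let $R=(R^{(1)},\dots,R^{(n)})$ be a list of $b$-by-$d$ matrices with columns $R^{(i)}_j$, and let $\|R\|=\max_{i,j}\|R^{(i)}_j\|$. Call $R$ *admissible* if $R^{(i)}_j=0$ whenever $\|X^{(i)}_j\|>r$. For a type $h$ and a unit vector $\gamma$, define
$$m(R;h,\gamma)=\frac1n\sum_{i}R^{(i)}_{y_h(X^{(i)}\gamma)},\qquad \bar I(h,\gamma)=\frac1n\sum_iI_h(X^{(i)}\gamma).$$
We want $m$ to point in the direction $\gamma$ and to have length at least $\bar I$. The *imbalance* of $R$ is the worst failure of this requirement, with more tolerance for larger types:
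$$\Delta(R)=\sup_{h=(S,\xi),\ \|\gamma\|=1}\ \frac1{\sqrt{|S|}}\ \min_{a\ge\bar I(h,\gamma)}\|m(R;h,\gamma)-a\gamma\|.$$

**Definition 3 (Balanced projection estimator).** Let $\tau=\sqrt{(\log d)/n}$, and let $\hat R$ minimize $J(R)=\Delta(R)+\tau\|R\|$ over admissible $R$. Set
$$\tilde p=\frac1n\sum_i\hat R^{(i)}\hat p^{(i)},\qquad\hat\beta=\tilde p/\|\tilde p\|,$$
with $\hat\beta=e_1$ if $\tilde p=0$.

The function $J$ is finite, convex and coercive, so a minimizer exists. The problem is semialgebraic, so $\hat R$ can be chosen as a Borel function of the covariates. The estimator uses $r$, but it requires no knowledge of $K$, $\pi$, $\lambda$ or $\Lambda$.

### 3.2. Convergence

**Theorem 1.** *Under Assumption 1, for all $n$ and $d$ and every distribution of the shocks with $\pi>0$,*
$$\mathbb E\|\hat\beta-\beta\|\le\frac{C}{\lambda\pi}\sqrt{\frac{K\log d}{n}}.$$

In the model of Proposition 1, a fixed accuracy is therefore reached with $O(\log d)$ markets, whereas (2) needs $e^{\Omega(d)}$. The bound holds with one purchase per market, in which case most products may never be seen to sell.

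The next result removes $K$. The reason it can be removed is that an agent with many comparable options nearly always has one whose index is close to its maximum. Further options then have little effect on her purchases of products with moderate covariates, and these are the only products that receive weight.

**Theorem 2.** *Under Assumption 2, for all $n$ and $d$ and every distribution of the shocks with $\pi>0$,*
$$\mathbb E\|\hat\beta-\beta\|\le\frac{C(b,r,\Lambda)}{\pi}\left(\frac{\log d}{n}\right)^{2/(b+6)}.$$

The argument also gives finite-sample inference. If $K\le\bar K$, then the set of unit vectors $\gamma$ satisfying
$$\min_{a\ge0}\|\tilde p-a\gamma\|\le\sqrt{\bar K}\,\Delta(\hat R)+\|\hat R\|/\sqrt{\alpha n}\tag{3}$$
contains $\beta$ with probability at least $1-\alpha$, conditionally on the covariates. This coverage statement needs neither assumption.

## 4. Lower Bounds

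**Theorem 3.** *Let $r\le1/5$ and $\bar K\ge2$. Suppose the purchases of $N$ independent agents are observed in each market, and $d\ge(200\bar Kn^2N^2)^3$. For every estimator $\check\beta$ the following hold.*

*(i) There is a model with $K\le\bar K$ and $\pi\ge1/16$, satisfying Assumption 1 with $\lambda=1/6$, in which*
$$\mathbb E\|\check\beta-\beta\|\ge c\min\Big\{1,\sqrt{\bar K\log d/n}\Big\}.$$

*(ii) There is a model with $K\le2$ and $\pi\ge r/8$, satisfying Assumption 2 with $\Lambda=3$, in which*
$$\mathbb E\|\check\beta-\beta\|\ge c\min\Big\{1,\sqrt{\log d/n}\Big\}.$$

Theorem 1 and part (i) determine the minimax rate in this range, jointly in $\bar K$, $d$ and $n$. The rate does not involve $N$: more agents per market are no substitute for more markets.

Theorem 2 and part (ii) determine the threshold for consistency. Consider all models that satisfy Assumption 2 and have $\pi\ge\pi_0$, for fixed $\Lambda\ge3$ and $0<\pi_0\le r/8$. Let $d\to\infty$ with $N\le d^{1/7}$. Then *a uniformly consistent estimator exists if and only if $n/\log d\to\infty$*. For necessity, note that the condition on $d$ with $\bar K=2$ eventually holds along any subsequence on which $n=O(\log d)$.

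In the proof, each product has rivals whose covariates are weakly correlated with its own. The rivals are hidden among so many candidates that they act as omitted variables, although all covariates are observed.

## 5. Computation

The supremum in $\Delta$ ranges over exponentially many sets. It can be restricted to $|S|\le\bar s$, which leaves at most $(nd)^{C\bar s}$ patterns of choices in the sample. Appendix B shows that this adds at most $CK/(\lambda\pi\bar s)$ to the bound in Theorem 1. For fixed $K$, $\lambda$, $\pi$ and target accuracy, the number of patterns is thus polynomial. Its exponent grows with the accuracy, and the next result indicates that some such growth is necessary.

In the *noisy sparse parity* problem, a secret $\theta$ is uniform on $\{1,\dots,M\}^s$. An example is a uniform array $z\in\{\pm1\}^{s\times M}$ together with the label $\chi_\theta(z)=\prod_{l=1}^sz_{l,\theta_l}$, flipped with probability $1/4$.

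**Proposition 2.** *Let $r\le1/5$, $N=1$ and $d=2n^2(2+sM)$. Suppose an estimator has expected error at most $3^{-s}/8$ in every model with $K\le s+1$, $\pi\ge1/16$ and $\lambda=1/6$. Then, from $n-1$ examples, one can predict $\chi_\theta(z)$ at a fresh uniform $z$ with probability at least $\frac12+\frac1{2n}$. The predictor uses two calls to the estimator and a number of arithmetic operations and random draws polynomial in $d$.*

For each fixed $s$, Theorem 1 reaches this accuracy with $n=O(\log M)$. A polynomial-time estimator with the same guarantee would therefore predict noisy parities in time polynomial in $M$, with an exponent independent of $s$. This is conjectured to be impossible; known algorithms take time $M^{\Omega(s)}$ (see Valiant, 2015).

## 6. Conclusion

We have shown that the statistical cost of a large choice set is governed by $K\log d$, even when substitution patterns and the dependence among covariates are unknown. Attaining this rate requires implications of utility maximization beyond cyclic monotonicity.

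Our results assume bounded, exogenous covariates with some continuous variation. The lower bounds concern sampled purchases and choice sets larger than a power of the sample size. We do not know whether exact shares permit a faster rate, or what the best exponent in Theorem 2 is.

## Appendix A. Proof of Proposition 1

For $i\ne l$, let $V_{il}=d^{-1}\sum_je^{X^{(i)}_j\cdot\beta}(X^{(i)}_j-X^{(l)}_j)$. This is an average of $d$ i.i.d. vectors of norm at most $2e$. By rotational symmetry its mean is $a\beta$, where $a=\mathbb E[z_1e^{z_1}]>0$ for $z\sim U_1$.

Apply Hoeffding's inequality to each coordinate and each pair. With the stated probability, $\|V_{il}-a\beta\|\le a\alpha$ for all $i\ne l$. On this event $\gamma\cdot\beta\ge\alpha$ implies $V_{il}\cdot\gamma\ge0$. Since $\hat p^{(i)}_j$ is proportional to $e^{X^{(i)}_j\cdot\beta}$, this says that $(X^{(l)}\gamma-X^{(i)}\gamma)\cdot\hat p^{(i)}\le0$. So every term in (2) is nonpositive.

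The values of $K$ and $\lambda$ follow from Section 2. Given $X$, the distribution function of $t_j$ is $t\mapsto p_j(t,u_{-j})$. Its derivative $p_j(1-p_j)$ is at least $c/d$ on $[-1,1]$. Hence each event $\{|t_j|\le r/4<u_j\}$ has probability at least $cr/d$. These $d$ events are disjoint, because $j$ is chosen on the $j$-th. Thus $\pi\ge cr$. ∎

## Appendix B. Proof of Theorems in Section 3.2

We begin with two lemmas. Both are stated under Assumption 1.

**Lemma 1.** $(\mathbb EJ(\hat R)^2)^{1/2}\le C\tau/\lambda$.

*Proof.* It suffices to prove the bound for one admissible $R^*$, which may depend on the law $P$ of $X$.

*Step 1: population weights.* By Assumption 1, the measure $\lambda U_r(dx_j)P(dx_{-j})$ has a density $\omega_j(x)\in[0,1]$ with respect to $P$. We take it to vanish when $\|x_j\|>r$. For $z\sim U_1$ independent of $X$, let $G(t)=\mathbb E[z_1\mathbf 1\{z_1>t\}]$. Then $G\ge0$ everywhere, and $G(t)\ge g:=G(1/2)\in(0,1)$ for $|t|\le1/2$. Put
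$$\psi_j(x)=\frac{\omega_j(x)\,x_j}{\lambda rg},\qquad R^{*(i)}_j=\psi_j(X^{(i)}).$$
Then $R^*$ is admissible and $\|R^*\|\le1/(\lambda g)$.

The threshold $t_{hj}(X\gamma)$ does not depend on $X_j$. The change of measure and rotational symmetry therefore give
$$\mathbb E\,m(R^*;h,\gamma)=\frac1g\sum_{j\in S}\mathbb E\big[z\,\mathbf 1\{rz\cdot\gamma>t_{hj}(X\gamma)\}\big]=a^*\gamma,$$
where
$$a^*=\frac1g\sum_{j\in S}\mathbb E\,G\big(t_{hj}(X\gamma)/r\big)\ge\mathbb E\,I_h(X\gamma).$$
Taking $a=\max(a^*,\bar I)$, we obtain
$$\min_{a\ge\bar I}\|m-a\gamma\|\le\|m-\mathbb Em\|+|\bar I-\mathbb E\bar I|.\tag{4}$$

*Step 2: counting types.* Let $\mathcal G_{0,s}$ consist of the functions $x\mapsto I_h(x\gamma)$ with $|S|=s$ and $\|\gamma\|=1$. For $1\le l\le b$, let $\mathcal G_{l,s}$ consist of the $l$-th coordinates of the corresponding functions $x\mapsto\lambda g\,\psi_{y_h(x\gamma)}(x)$. All these functions are bounded by one.

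Fix $S$ and $V$ points $x$. The values of a function at these points are determined by the signs of
$$(x_k-x_j)\cdot\gamma+\xi_k-\xi_j\quad\text{and}\quad x_k\cdot\gamma+\xi_k-\xi_j\pm r/2,\qquad j,k\in S.$$
These are at most $3Vs^2$ affine functions of $(\gamma,\xi)\in\mathbb R^{b+s}$. Any $H$ affine functions on $\mathbb R^q$ have at most $\sum_{k\le q}2^k\binom Hk\le(2H+1)^q$ sign vectors, zeros included. So if the subgraphs of $\mathcal G_{l,s}$ shatter $V$ points, then
$$2^V\le d^s(7Vs^2)^{b+s}.$$
Since $s\le d$, this forces $V\le Cs\log d$.

*Step 3: uniform deviations.* We use the following standard bound (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). If a class is bounded by one and has VC-subgraph dimension at most $V\ge1$, then the expected supremum of the absolute difference between sample and population means is at most a universal constant times $\sqrt{V/n}$.

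Let $Z_{l,s}$ be this supremum for $\mathcal G_{l,s}$. Then $\mathbb EZ_{l,s}\le C\sqrt s\,\tau$. The bounded differences inequality gives $\Pr(Z_{l,s}>\mathbb EZ_{l,s}+t)\le e^{-nt^2/2}$. Hence $Z_l=\max_{s\le d}Z_{l,s}/\sqrt s$ satisfies
$$\Pr(Z_l>C\tau+t)\le de^{-nt^2/2},$$
and so $\mathbb EZ_l^2\le C\tau^2$. By (4), $\Delta(R^*)\le(\lambda g)^{-1}\sum_{l=0}^bZ_l$, which completes the proof. ∎

**Lemma 2.** *Let $S(\epsilon)$ be any nonempty set of alternatives depending measurably on $\epsilon$, and let $h(\epsilon)=(S(\epsilon),\epsilon_{S(\epsilon)})$. Put $\kappa=\mathbb E|S(\epsilon)|$ and $\pi'=\mathbb EI_{h(\epsilon)}(X\beta)$. Let $\eta$ be the probability that the agent's choice differs from $y_{h(\epsilon)}(X\beta)$ and at least one of these two alternatives has covariates of norm at most $r$. If $\pi'>0$, then*
$$\mathbb E\|\hat\beta-\beta\|\le\frac{C(\sqrt\kappa\,\tau+\eta)}{\lambda\pi'}.$$

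*Proof.* Define $\pi_n$ and $\eta_n$ like $\pi'$ and $\eta$, with the law of $X$ replaced by the empirical law of $\mathbf X=(X^{(1)},\dots,X^{(n)})$. They are averages of i.i.d. variables in $[0,1]$ with means $\pi'$ and $\eta$. Therefore
$$\mathbb E\eta_n^2\le\eta^2+1/n,\qquad\Pr(\pi_n<\pi'/2)\le4/(n\pi').\tag{5}$$

Condition on $\mathbf X$, which fixes $\hat R$. For each $\epsilon$, let $a(\epsilon)\ge\bar I(h(\epsilon),\beta)$ attain the minimum in the definition of $\Delta$, so that
$$\|m(\hat R;h(\epsilon),\beta)-a(\epsilon)\beta\|\le\sqrt{|S(\epsilon)|}\,\Delta(\hat R).$$
Let $\bar a\ge\pi_n$ be the mean of $a(\epsilon)$ over $\epsilon$.

The vector $\mathbb E[\tilde p\mid\mathbf X]$ is the average, over $\epsilon$ and over markets, of the column of $\hat R$ at the agent's choice. By admissibility, replacing that choice with $y_{h(\epsilon)}$ changes the column only on the event defining $\eta$. Using Jensen's inequality, and then independence across markets, we get
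$$\|\mathbb E[\tilde p\mid\mathbf X]-\bar a\beta\|\le\sqrt\kappa\,\Delta(\hat R)+2\|\hat R\|\eta_n,\qquad\mathbb E\big[\|\tilde p-\mathbb E[\tilde p\mid\mathbf X]\|^2\mid\mathbf X\big]\le\frac{\|\hat R\|^2}n.\tag{6}$$

Now $\Delta(\hat R)\le J(\hat R)$, $\|\hat R\|\le J(\hat R)/\tau$ and $n^{-1/2}\le2\tau$. So Lemma 1, (5) and the Cauchy–Schwarz inequality give
$$\mathbb E\|\tilde p-\bar a\beta\|\le C(\sqrt\kappa\,\tau+\eta)/\lambda.$$
When $\pi_n\ge\pi'/2$, we have $\|\hat\beta-\beta\|\le2\|\tilde p-\bar a\beta\|/\bar a\le4\|\tilde p-\bar a\beta\|/\pi'$. The complementary event contributes at most $8/(n\pi')\le16\tau/\pi'$ to the expected error. Since $\lambda\le1\le\kappa$, the lemma follows. ∎

**Proof of Theorem 1.** Take $S=S_0$ in Lemma 2. By (1), $\kappa=K$. The agent and her type choose alike everywhere on $[-1,1]^d$, so $\eta=0$.

Suppose $|t_j|\le r/4$. Then $j$ is chosen at $(1,u_{-j})$, so $j\in S_0$. Agreement of the choices along the segment $\{(t,u_{-j}):|t|\le1\}$ gives $t_{hj}=t_j$. Hence $\pi'\ge\pi$, and the theorem follows. ∎

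With this choice of $S$ we have $\eta_n=0$, so (3) follows from (6) and Chebyshev's inequality.

For the restricted estimator of Section 5, Lemma 1 still holds, and so does Lemma 2 whenever $|S(\epsilon)|\le\bar s$. Take $S=S_0$ if $|S_0|\le\bar s$, and $S=\{1\}$ otherwise. Then $\kappa\le K$, and Markov's inequality gives $\eta\le K/\bar s$ and $\pi'\ge\pi-K/\bar s$. This proves the claim when $K/\bar s\le\pi/2$. Otherwise the claim is trivial, because the error never exceeds $2$.

**Proof of Theorem 2.** Here constants may depend on $b$, $r$ and $\Lambda$. Let $\zeta=\tau^{4/(b+6)}$. We must bound the expected error by $C\zeta/\pi$, so we may assume $\zeta\le r/4$.

Let $s=2\lceil\zeta^{-(b+2)/2}\rceil$, and let $S(\epsilon)$ contain the $\min(s,d)$ alternatives with the largest shocks. Then $\sqrt\kappa\,\tau\le2\zeta$. We claim that
$$\pi'\ge\pi-C\zeta,\qquad\eta\le C\zeta.\tag{7}$$
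Given (7), the theorem follows from Lemma 2 if $C\zeta\le\pi/2$, and is trivial otherwise.

The claim is clear if $s\ge d$. Suppose $s<d$, fix $\epsilon$, and write $h=h(\epsilon)$. Let $v=1+\min_{j\in S}\epsilon_j$. No alternative outside $S$ has utility above $v$.

Let $E$ be the event that at least two members of $S$ have index at least $1-\zeta$. Given the other covariates, each index is that large with probability at least $c\zeta^{(b+1)/2}$, by the volume of a spherical cap. Split $S$ into halves and condition successively within each. This gives
$$\Pr(E^c)\le2\big(1-c\zeta^{(b+1)/2}\big)^{s/2}\le2e^{-c/\sqrt\zeta}\le C\zeta.$$

On $E$, two members of $S$ have utility at least $v-\zeta$. Consequently $t_j\ge1-\zeta>r$ for $j\notin S$, and $t_j-\zeta\le t_{hj}\le t_j$ for $j\in S$. So on $E$, the inequality $|t_j|\le r/4$ implies $j\in S$ and $|t_{hj}|\le r/2$. Averaging over $\epsilon$ proves the first part of (7).

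Next suppose that both $E$ and the event defining $\eta$ occur. The agent's choice lies outside $S$, so its index exceeds $r$. Thus it is $j=y_h(u)$ that has $\|X_j\|\le r$. It follows that $t_{hj}\le u_j\le1/2$ and $u_j+\epsilon_j\in[v-\zeta,v]$.

Given $X_{-j}$, which determines $t_{hj}$, the index $u_j$ has density at most $C$ and exceeds $1/2$ with probability at least $c$. Therefore
$$\Pr\big(t_{hj}\le\tfrac12,\ u_j+\epsilon_j\in[v-\zeta,v]\big)\le C\zeta\Pr\big(t_{hj}\le\tfrac12<u_j\big)\le C\zeta\Pr(y_h(u)=j).$$
Sum over $j\in S$, add $\Pr(E^c)$, and average over $\epsilon$. This gives $\eta\le C\zeta$. ∎

## Appendix C. Proof of Theorem 3

We compare two hypotheses, $+$ and $-$, with coefficients $\beta^+$ and $\beta^-$.

**Blocks.** There are $D=2n^2N^2$ disjoint blocks of products. A block has at most two *public* products and $L$ *slots*. Each slot has its own pool of $M$ products, labeled consecutively. A secret $\theta\in\{1,\dots,M\}^L$ selects one product from each pool. Secrets are uniform, independent across blocks, and the same in all markets. A *role* is a public product or a slot. Let $x_\theta$ denote the covariates of the public and selected products, listed by role.

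Let $Q$ be a law under which the covariates of a block's products are independent, and identically distributed within each pool. Under both hypotheses, a block's covariates in each market have density $1+\delta f(x_\theta)$ with respect to $Q$, where $|f|\le1/2$ and $0<\delta\le1$. Different blocks are independent. It follows that the conditional density of any product's covariates given all the others, relative to its $Q$-marginal, lies in $[1/3,3]$.

Each agent draws a block uniformly. She *considers* some of its public and selected products, whose shocks lie in $[-2,2]$. All her other shocks equal $-10$. Within a block, let $P_\pm(\rho\mid x_\theta)$ be the probability that she buys the product in role $\rho$, and put $q_\rho=P_+(\rho\mid\cdot)-P_-(\rho\mid\cdot)$.

For a set $O$ of slots, let $\mathcal F_O$ be generated by the covariates of the public products and of the selected products in $O$. Let $O_\rho=\{\rho\}$ if $\rho$ is a slot, and $O_\rho=\emptyset$ otherwise.

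**Lemma 3.** *Let $H=Ln^2N^2$. Suppose that $M\ge20^4H^2$, that $n\delta^2\le(L/4)\log M$, and that:*

*(a) $\mathbb E_Q\big[(\mathbb E_Q[f\mid\mathcal F_O])^2\big]\le|O|/L$ for every $O$;*

*(b) $\mathbb E_Q[q_\rho(1+\delta f)\mid\mathcal F_{O_\rho}]=0$ for every $\rho$, and $q_\rho\equiv0$ for all but at most four roles.*

*Then the laws of the data under $+$ and $-$, averaged over the secrets, are within total variation distance $1/2$.*

*Proof.* Two of the $nN$ agents draw the same block with probability at most $(nN)^2/(2D)=1/4$. Condition on an assignment to distinct blocks. The data from different blocks are then independent, and unvisited blocks have the same law under both hypotheses. So the distance is at most $1/4+nNV$, where $V$ is the distance for one block with $n$ markets of covariates and one purchase, say in market 1.

Define
$$g_\rho=\mathbb E_\theta\Big[q_\rho(x^{(1)}_\theta)\prod_{i=1}^n\big(1+\delta f(x^{(i)}_\theta)\big)\Big],$$
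where $\theta_\rho$ is held fixed if $\rho$ is a slot. By symmetry, the norms of $g_\rho$ do not depend on the fixed value. Summing over the identity of the purchased product gives
$$V=\tfrac12\sum_\rho\|g_\rho\|_{L^1(Q^n)}.$$

Write $\|g_\rho\|^2_{L^2(Q^n)}$ as an average over two secrets $\theta,\theta'$ that agree on $O_\rho$ and are otherwise independent. Let $O$ be the set of slots on which they agree. Under $Q$, the vectors $x_\theta$ and $x_{\theta'}$ are conditionally i.i.d. given $\mathcal F_O$. The integral factors over markets.

Market 1 contributes $\mathbb E_Q[(\mathbb E_Q[q_\rho(1+\delta f)\mid\mathcal F_O])^2]$. This is at most $9/4$, and by (b) it is zero when $O=O_\rho$. By (a), $\mathbb E_Qf=0$ and each other market contributes at most $1+\delta^2|O|/L$.

If $k=|O\setminus O_\rho|\ge1$, then $|O|\le2k$. The other markets then contribute at most $e^{2kn\delta^2/L}\le M^{k/2}$ in total. Each such set $O$ has probability at most $M^{-k}$. Since $L\le\sqrt M$,
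$$\|g_\rho\|_{L^2}^2\le\tfrac94\big[(1+M^{-1/2})^L-1\big]\le\tfrac92LM^{-1/2}.$$
Hence $nNV\le5\sqrt H\,M^{-1/4}\le1/4$. ∎

**Parameters.** Both constructions below have $L\le2\bar K$, so $d\ge(100H)^3$. Take
$$M=\lfloor d/(4H)\rfloor,\qquad\delta=\min\Big\{1,\sqrt{L\log d/(6n)}\Big\}.$$
Then $M\ge20^4H^2$ and $M\ge d^{2/3}$, so the numerical conditions of Lemma 3 hold. The blocks use at most $D(2+LM)\le4HM\le d$ products. The remaining products are never considered, and have independent covariates with law $U_r$ in part (i) and $U_1$ in part (ii).

We always have $\|\check\beta-\beta^+\|+\|\check\beta-\beta^-\|\ge\|\beta^+-\beta^-\|$. Integrate this against the minimum of the two laws of the data. Once (a) and (b) are verified, it follows that for some hypothesis and some value of the secrets,
$$\mathbb E\|\check\beta-\beta\|\ge\|\beta^+-\beta^-\|/4.\tag{8}$$

**Part (i).** Let $s=\lfloor\bar K\rfloor-1\ge\bar K/3$ and $L=2s$. Under $Q$, two public products $A$ and $B$ have law $U_r$. A pool product is *on*, with covariates $e_1$, with probability $1/(2s)$. Otherwise it is *off*, with law $U_r$.

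Divide the slots into two lists of size $s$. Let $W_l$ indicate that all selected products on list $l$ are off. Its mean is $w=(1-\frac1{2s})^s\in[\frac12,e^{-1/2}]$, and its variance is $v=w(1-w)\in[\frac15,\frac14]$. Set
$$\phi=\frac{(x_A-x_B)\cdot e_2}{2r},\qquad f=\frac{\phi\,(W_1-W_2)}2,\qquad\mu=\frac{\delta v}2,\qquad\beta^\pm=\sqrt{1-\mu^2}\,e_1\pm\mu e_2.$$

Half of the agents are *comparers*. They consider $A$ and $B$, with $\epsilon_A=0$ and $\epsilon_B$ uniform on $[-2r,2r]$. They buy $A$ with probability $\frac12+(x_A-x_B)\cdot\beta^\pm/(4r)$.

A quarter of the agents follow each list. Such an agent has shock $-1/2$ for each selected product on her list, and shock $0$ for one *fallback* product. Since $r\le1/5$ and $\mu\le1/6$, she buys the first product on her list that is on, and buys the fallback if none is. Under $+$, lists 1 and 2 have fallbacks $B$ and $A$ respectively. Under $-$, these are exchanged.

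Thus $q_\rho=0$ for slots, and
$$q_A=-q_B=\mu\phi/2-(W_1-W_2)/4.$$
Condition (b) holds because
$$\mathbb E_Q[q_A(1+\delta f)\mid x_A,x_B]=\mu\phi/2-\delta v\phi/4=0.$$

For (a), suppose $O$ contains $k$ slots of list $l$. Then $\mathbb E_Q[W_l\mid\mathcal F_O]$ has variance $w^2\{(1-\frac1{2s})^{-k}-1\}$. This is convex in $k$, vanishes at $k=0$ and equals $v$ at $k=s$. It is therefore at most $kv/s$. The two lists are independent and have equal means, so the left side of (a) is at most $|O|v/(4s)\le|O|/L$.

No agent considers more than $s+1\le\bar K$ products. Every $Q$-marginal is at least $U_r/2$, so Assumption 1 holds with $\lambda=1/6$. A comparer's threshold $t_A$ is uniform on an interval of length $4r$ containing $[-r,r]$, so $\pi\ge1/16$. Finally $\|\beta^+-\beta^-\|=2\mu\ge\delta/5$, and (8) proves part (i).

**Part (ii).** Take $L=4$ and no public products. Under $Q$, all covariates have law $U_1$, whose covariance matrix is $I/(b+2)$. Let $x_1,\dots,x_4$ be the covariates of the selected products, and let $\Sigma=e_1e_2^\top+e_2e_1^\top$. Set
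$$f=\frac{(x_1-x_3)\cdot\Sigma(x_2-x_4)}8,\qquad\mu=\frac\delta{8(b+2)},\qquad\beta^\pm=\frac{e_1\pm\mu e_2}{\sqrt{1+\mu^2}}.$$
Condition (a) holds because $\mathbb E_Qf=0$ and $f^2\le1/4$.

Under $+$, an agent considers the pair $\{1,2\}$ or the pair $\{3,4\}$, with equal probability. Under $-$, she considers $\{1,4\}$ or $\{2,3\}$. One shock in the pair is zero and the other is uniform on $[-2,2]$. If $\rho'$ is the partner of $\rho$ under the hypothesis in question, then
$$P_\pm(\rho\mid x_\theta)=\tfrac14+\tfrac18(x_\rho-x_{\rho'})\cdot\beta^\pm.$$
We have $\mathbb E_Q[f\mid x_\rho]=0$ and $\mathbb E_Q[\delta fx_{\rho'}\mid x_\rho]=\pm\mu\Sigma x_\rho$. Therefore
$$\mathbb E_Q[P_\pm(\rho\mid x_\theta)(1+\delta f)\mid x_\rho]=\tfrac14+\tfrac18\,x_\rho\cdot(I\mp\mu\Sigma)\beta^\pm.$$
For both signs, $(I\mp\mu\Sigma)\beta^\pm=(1-\mu^2)e_1/\sqrt{1+\mu^2}$. This proves (b).

Here $K\le2$, and Assumption 2 holds with $\Lambda=3$. The product with shock zero has a threshold uniform on an interval of length $4$ containing $[-1,1]$, so $\pi\ge r/8$. Since $\|\beta^+-\beta^-\|\ge\mu$, (8) proves part (ii). ∎

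## Appendix D. Proof of Proposition 2

Modify part (i) of Appendix C. Use $2n^2$ blocks with $L=s$ slots, and let each pool product be on with probability $1/2$. Code off as $+1$ and on as $-1$. Let $\chi$ be the product of the codes of the selected products. Take $f=\phi\chi/2$, $\delta=1$ and $\mu=3^{-s}/2$, with $\beta^\pm$ given by the same formula.

Half of the agents are comparers. Each of the others follows a random list $T$, which contains each slot independently with probability $2/3$. Under $+$, her fallback is $B$ if $s-|T|$ is even and $A$ otherwise. Under $-$, these are exchanged. As before, $K\le s+1$, $\lambda=1/6$ and $\pi\ge1/16$.

Let $W_T$ indicate that the selected products in $T$ are all off. Expanding the product gives $\chi=\sum_T2^{|T|}(-1)^{s-|T|}W_T$. The list $T$ has probability $2^{|T|}3^{-s}$. Hence $q_\rho=0$ for slots, $q_A=-q_B=\mu\phi/2-\mu\chi$, and
$$q_A(1+f)=-\mu\chi\,(1-\phi^2/4).\tag{9}$$

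Let $\Psi$ equal one if the estimate has a positive second coordinate and the agents' blocks are distinct, and zero otherwise. The expected error is at most $\mu/4$. By Markov's inequality, the sign test errs with probability at most $1/4$ under each hypothesis. Blocks coincide with probability at most $1/4$. Thus $\mathbb E_+\Psi-\mathbb E_-\Psi\ge1/4$.

We now use the hybrid argument of Yao (1982). Draw $i$ uniformly from $\{1,\dots,n\}$. Generate the purchases before market $i$ under $+$, and those after it under $-$. Let $\Psi_A$ and $\Psi_B$ be the values of $\Psi$ when agent $i$ buys product $A$ or $B$ of her block. The covariates have the same law under both hypotheses, so telescoping gives
$$\mathbb E[q_A(\Psi_A-\Psi_B)]\ge1/(4n),$$
where $q_A$ is evaluated in agent $i$'s block and market.

Change the law of that block's covariates in market $i$ to $Q$. By (9), the variable $Y=-(1-\phi^2/4)(\Psi_A-\Psi_B)\in[-1,1]$ then satisfies
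$$\mathbb E[\chi Y]\ge1/(4n\mu)\ge1/n.$$

We can simulate $Y$ without knowing that block's secret. If two agents share a block, then $Y=0$. Otherwise no other purchase depends on the block, and we generate all other blocks with secrets of our own. For the block itself, in market $i$ we take the codes from the fresh array $z$, and draw $x_A$ and $x_B$ independently from $U_r$. In each other market we take the codes from an example with label $\ell$, and draw $(x_A,x_B)$ with density $1+\ell\phi$ relative to $U_r\otimes U_r$. To do so, draw an independent pair and swap it with probability $(1-\ell\phi)/2$. The label has conditional mean $\chi/2$, so the resulting density is $1+f$, as required.

Finally, output a random sign with conditional mean $Y$. It equals $\chi_\theta(z)$ with probability $\frac12+\frac12\mathbb E[\chi Y]\ge\frac12+\frac1{2n}$. ∎
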